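# A SHORT PROOF OF THE EXACT MISE AND ASYMPTOTIC NORMALITY IN TIKHONOV REGULARIZED QUANTILE IV ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chernozhukov, Gagliardini and Scaillet (2008) state the exact asymptotic mean integrated square error (MISE) of a Sobolev-penalized estimator of a quantile structural effect, together with a pointwise central limit theorem. This paper gives a short, self-contained proof of both results, for the same estimator and the same tuning parameters. Their assumptions cannot all hold, so the proof is carried out under weaker ones that can. The main ones are identification, a smooth density, trimming to a compact convex set on which the instrument density is positive, and one restriction on nonlinearity. That restriction holds if the Fréchet derivative is injective and the true function lies in the range of its adjoint. As in the original, normality also requires that the pointwise variance not be too small relative to the MISE.

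**Keywords and phrases:** Quantile Regression, Instrumental Variable, Tikhonov Regularization, Bahadur Representation.

**JEL classification:** C13, C14. **AMS classification:** 62G08, 62G20.

## 1 Introduction

This paper concerns the large sample behaviour of the Tikhonov Regularized (Q-TiR) estimator of a structural quantile function with an endogenous regressor. The function solves a nonlinear ill-posed equation, and the estimator minimizes a kernel-based distance plus $\lambda_T$ times a squared Sobolev norm. The main results of Chernozhukov, Gagliardini and Scaillet (CGS, 2008) are the exact asymptotic MISE (their Proposition 3) and pointwise asymptotic normality (their Proposition 5). The obstacle is that regularized inversion multiplies the quadratic Taylor remainder by $\lambda_T^{-1/2}$, so consistency alone does not justify linearization. CGS use sixteen lemmas for these results, most of them proved in a separate report.

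The proof given here has three steps. First, I compare the criterion at the estimate and at the truth, in a norm whose weight is chosen from the estimation error itself. This shows in a few lines that the error is $o(\sqrt{\lambda_T})$. Second, I evaluate the first-order condition in one deterministic direction, which gives an identity for the error at a point. Third, a Hoeffding decomposition reduces the leading term to an i.i.d. average. Both results follow from that average. No random operator is inverted, and no derivative of the density is estimated. Third and fourth moments of the estimator and conditions on eigenfunctions are not needed.

The hypotheses require a comment. Assumption A.8 of CGS asks a compact operator to be bounded below, which is impossible. Their Assumptions A.2 and A.7 also conflict, at the boundary of the support of the instrument. Read literally, their propositions are therefore vacuous. I do not use this as a proof. I work under conditions that follow from theirs by direct arguments (Appendix 1) and that hold in an explicit ill-posed model (Section 5.4). In particular A.8 is weakened to Assumption 2 below; I do not claim that it can always be dropped. Normality needs one more condition, on the pointwise variance, which also follows from the hypotheses of CGS.

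The closest earlier work is CGS and its published version, Gagliardini and Scaillet (2012), whose distribution theory rests on eight lemmas and on further lemmas in a supplement. I know of no other derivation of the exact MISE of this estimator. As I recall, the published version also uses a source condition and a fixed trimming set, and I claim no novelty for either. All comparisons of hypotheses below refer to the 2008 text. Convergence rates for related estimators are given by Horowitz and Lee (2007), Chen and Pouzo (2012) and Dunker (2015).

Several ingredients are borrowed. Comparing criteria under a source condition is the method of Engl, Kunisch and Neubauer (1989), and the function $\theta$ below is a form of approximate source condition (Hein and Hofmann (2009)). Shang and Cheng (2013) obtain a Bahadur representation for smoothing splines from the reproducing kernel of a penalty-dependent scalar product, and I use the same device. Sieve Riesz representers play a similar role in Chen and Pouzo (2015). The compactness argument for consistency is that of CGS.

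Sections 2 and 3 describe the model and the estimator. Section 4 gives the preliminary rate, and Section 5 the main results and the example. The Appendices contain the regularity conditions and the proofs.

## 2 Ill-posedness and nonlinearity

Let $Y=g(X,U)$, where $g$ is strictly increasing in $U$, and $U\sim\mathcal U(0,1)$ is independent of the instrument $Z\in\mathbb R^{d_Z}$. The pair $W=(X,Y)$ takes values in $[0,1]^2$. For a fixed $\tau\in(0,1)$ the parameter is $\varphi_0=g(\cdot,\tau)$. It lies in a subset $\Theta$ of the Sobolev space $H$ with norm $\|v\|_H^2=\|v\|^2+\|\nabla v\|^2$, where $\|\cdot\|$ is the norm of $L^2[0,1]$.

The regularity conditions R.1–R.4, called Assumptions R, are listed in Appendix 1. They involve a compact set $\mathcal Z_0$ of instrument values, which in CGS is the whole support. For functions of $z$ put

$$\langle \psi,\psi'\rangle_Z=\frac{E[1\{Z\in\mathcal Z_0\}\psi(Z)\psi'(Z)]}{\tau(1-\tau)}.$$

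Write $p_w(z)=f_{X,Y|Z}(w|z)$ for $w=(x,y)$. The conditional moment and its derivative at $\varphi_0$ are the functions of $z$ given by

$$r(\varphi)=\int_0^1\!\!\int_{-\infty}^{\varphi(x)}p_{x,y}\,dy\,dx-\tau,\qquad Av=\int_0^1p_{x,\varphi_0(x)}\,v(x)\,dx. \tag{1}$$

The model implies $r(\varphi_0)=0$. Since $r(0)=-\tau$, we have $\varphi_0\neq0$.

**Assumption 1:** *The only $\varphi\in\Theta$ with $\|r(\varphi)\|_Z=0$ is $\varphi_0$.*

The operator $A$ has a bounded kernel, so it is compact on $L^2[0,1]$ and on $H$. Let $A^*$ be its adjoint for $\langle\cdot,\cdot\rangle_H$ and $\langle\cdot,\cdot\rangle_Z$. Let $(\phi_j)$ be an orthonormal basis of $H$ with $A^*A\phi_j=\nu_j\phi_j$, and put $c_j=\langle\varphi_0,\phi_j\rangle_H$. For $\lambda>0$ define

$$\|v\|_\lambda^2=\|Av\|_Z^2+\lambda\|v\|_H^2,\qquad \omega(\lambda)=\sup_{v\ne0}\frac{\|v\|}{\|v\|_\lambda},\qquad \theta(\lambda)=\sup_{v\neq0}\frac{\langle\varphi_0,v\rangle_H}{\|v\|_\lambda}. \tag{2}$$

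Here $\omega(\lambda)\le\lambda^{-1/2}$ measures ill-posedness, and $\theta(\lambda)^2=\sum_jc_j^2/(\lambda+\nu_j)$ measures the roughness of $\varphi_0$ relative to $A$.

**Assumption 2:** *$\chi(\lambda):=\sqrt\lambda\,\omega(\lambda)\theta(\lambda)\to0$ as $\lambda\to0$.*

**Proposition 1:** *Suppose R.1 and R.2 hold. (a) Assumption 2 implies that $A$ is injective on $H$. (b) Assumption 2 holds in each of the following cases:*

*(i) $\inf_{v\neq0}\|Av\|_Z/\|v\|>0$;*

*(ii) $A$ is injective on $H$ and $\varphi_0$ is in the range of $A^*$.*

Assumption A.8 of CGS requires the infimum in (i) to exceed a certain nonnegative constant, so it implies Assumption 2. That infimum is in fact zero, because $\cos(n\pi x)$ tends weakly to zero in $L^2[0,1]$ and $A$ is compact. Case (ii) does occur, and it places no bound on the size of $\varphi_0$ or of its source element.

## 3 The Q-TiR estimator

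Let $S_t=(W_t,Z_t)$, $t=1,\dots,T$, be the sample. With $K_h=h^{-d_Z-2}K(\cdot/h)$ and bandwidth $h_T$, let $\hat f(s)=T^{-1}\sum_tK_{h_T}(s-S_t)$. Put $\hat f_Z(z)=\int\hat f(w,z)dw$ and $\hat p_w(z)=\hat f(w,z)/\hat f_Z(z)$. Define $\hat r(\varphi)$ as in (1), with $\hat p$ in place of $p$. The trimming indicators are $I_t=1\{Z_t\in\mathcal Z_T,\ \hat f_Z(Z_t)\ge1/\log T\}$, with $\mathcal Z_T$ as in R.2.

**Definition 1:** *The Q-TiR estimator $\hat\varphi$ is any measurable minimizer over $\Theta$ of*

$$Q_T(\varphi)+\lambda_T\|\varphi\|_H^2,\qquad Q_T(\varphi)=\frac1{T\tau(1-\tau)}\sum_{t=1}^TI_t\,\hat r(\varphi)(Z_t)^2 .$$

The minimum is attained, by lower semicontinuity and the compactness in R.3. The regularization bias and its norm are

$$\mathcal B_T=-\lambda_T(\lambda_T+A^*A)^{-1}\varphi_0,\qquad b(\lambda)=\|\lambda(\lambda+A^*A)^{-1}\varphi_0\|.$$

The positive deterministic sequences $h_T\to0$ and $\lambda_T\to0$ satisfy Conditions (14)–(15) of CGS. That is, for some $\varepsilon>0$,

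$$\frac{(\log T)^2}{Th_T^{2(d_Z+1)}}=O(1),\qquad \frac1{Th_T^{\max\{d_Z,2\}}}+h_T^{2m}=O(\lambda_T^{2+\varepsilon}), \tag{3}$$

$$\frac{(\log T)^2}{Th_T^{d_Z+1}}+h_T^m=o(\lambda_Tb(\lambda_T)), \tag{4}$$

where $m$ is the order of smoothness in R.1.

## 4 Consistency of the Q-TiR estimator

Linearization requires an error of smaller order than $\sqrt{\lambda_T}$. The next result provides it for the global minimizer.

**Proposition 2:** *Under Assumptions 1, 2 and R and Conditions (3)–(4), there is a constant $C$ such that, with probability $1-O(T^{-2})$,*

$$\|\hat\varphi-\varphi_0\|\le C\chi(\lambda_T)\sqrt{\lambda_T},\qquad Q_T(\hat\varphi)^{1/2}\le C\lambda_T\theta(\lambda_T).$$

The proof, in Appendix 3, measures the error in $\|\cdot\|_\mu$ with $\mu=\max\{\lambda_T,\|\hat\varphi-\varphi_0\|^2\}$. With this choice the Taylor remainder is automatically $O(\mu)$. The comparison of criteria then gives $\|\hat\varphi-\varphi_0\|^2\le C\chi(\mu)^2\mu<\mu$, which forces $\mu=\lambda_T$.

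## 5 Asymptotic distribution of the Q-TiR estimator

### 5.1 First-order condition

Let $e_x\in H$ represent evaluation at $x$, and put $v_x=(\lambda_T+A^*A)^{-1}e_x$. For every $u\in H$,

$$u(x)=\langle Au,Av_x\rangle_Z+\lambda_T\langle u,v_x\rangle_H,\qquad \mathcal B_T(x)=-\lambda_T\langle\varphi_0,v_x\rangle_H. \tag{5}$$

Let $\langle\cdot,\cdot\rangle_T$ be $\langle\cdot,\cdot\rangle_Z$ with the expectation replaced by the sample mean. Write

$$\delta=\hat\varphi-\varphi_0,\qquad \hat r=\hat r(\hat\varphi),\qquad \hat Av=\int_0^1\hat p_{x,\hat\varphi(x)}v(x)dx.$$

Appendix 3 constructs an event $\Omega_T$, of probability $1-O(T^{-2})$, on which $Q_T(\varphi)=\|\hat r(\varphi)\|_T^2$ and $\hat\varphi$ is interior to $\Theta$. On this event, differentiating the criterion in the direction $v_x$ gives $\langle\hat r,\hat Av_x\rangle_T+\lambda_T\langle\hat\varphi,v_x\rangle_H=0$. Combining this with (5) for $u=\delta$ yields

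$$\delta(x)-\mathcal B_T(x)=\langle A\delta,Av_x\rangle_Z-\langle\hat r,\hat Av_x\rangle_T. \tag{6}$$

### 5.2 The leading term

Since $\hat r$ is close to $\hat r(\varphi_0)+A\delta$ and $\hat A$ is close to $A$, the terms in $A\delta$ nearly cancel in (6). For $w=(x,y)\in\mathbb R^2$ let $\xi(w)=1\{0\le x\le1,\ y\le\varphi_0(x)\}-\tau$. Appendix 4 shows that what remains is close to

$$\ell_T(x)=-\frac1{T\tau(1-\tau)}\sum_{t=1}^T\xi(W_t)\,1\{Z_t\in\mathcal Z_0\}\,(Av_x)(Z_t).$$

Given $Z$, the variable $\xi(W)$ has mean zero and variance $\tau(1-\tau)$. Hence $\ell_T(x)$ has mean zero and variance $\sigma_T^2(x)/T$, where

$$\sigma_T^2(x)=\|Av_x\|_Z^2=\sum_j\frac{\nu_j}{(\lambda_T+\nu_j)^2}\phi_j(x)^2. \tag{7}$$

### 5.3 Mean Integrated Square Error

**Proposition 3:** *Under Assumptions 1, 2 and R and Conditions (3)–(4),*

$$E\|\hat\varphi-\varphi_0\|^2=(1+o(1))M_T,\qquad M_T:=\frac1T\sum_j\frac{\nu_j}{(\lambda_T+\nu_j)^2}\|\phi_j\|^2+b(\lambda_T)^2.$$

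**Proof:** See Appendix 4.

By Appendix 1, this contains Proposition 3 of CGS. Their further condition $M_T=o(\lambda_T)$ holds automatically here (Lemma A.1).

### 5.4 An example

Take $d_Z=1$ and $\mathcal Z_T=\mathcal Z_0=[0,1]$. Let $f_Z$ and $\pi$ be $C^\infty$ densities on $\mathbb R$, positive exactly on $(-1,2)$ and $(0,1)$ respectively, and let $f_{X|Z}(x|z)\propto\pi(x)e^{xz}$. By uniqueness of Laplace transforms, a bounded $v$ with $E[v(X)|Z]=0$ on $\mathcal Z_0$ vanishes almost everywhere. Let $\varphi_0$ solve

$$\varphi_0-\varphi_0''=\kappa\int_0^1f_{X|Z}(\cdot|z)f_Z(z)dz,\qquad \varphi_0'(0)=\varphi_0'(1)=0.$$

For $\kappa>0$ this function is smooth and strictly positive. Choose $\kappa$ and $\varrho>0$ so that $\varrho\le\varphi_0\le1-\varrho$.

Let $f_V$ be a $C^\infty$ density, positive exactly on $(-\varrho,\varrho)$, with $F_V(0)=\tau$. Set $Y=\varphi_0(X)+V$, where $(X,V)$ has conditional density

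$$f_{X|Z}(x|z)f_V(v)+q(x)\Gamma'(v).$$

Here $q\ne0$ and $\Gamma$ are sufficiently small $C^\infty$ functions with compact supports in $(0,1)$ and $(-\varrho,\varrho)$. They satisfy $\int q=0$ and $\Gamma'(0)=0\neq\Gamma(0)$. Then $V$ is independent of $Z$, while $P[V\le0|X,Z]$ is not constant, so $X$ is endogenous. Take $\Theta=\{\varphi\in H:\|\varphi\|\le2\}$ and any kernel satisfying R.4.

**Proposition 4:** *For every $m\ge2$ this model satisfies Assumptions 1, 2 and R. Conditions (3)–(4) hold for $h_T=T^{-\alpha}$ and $\lambda_T=T^{-\beta}$ if $0<\alpha<1/4$ and $0<2\beta<\min\{1-2\alpha,m\alpha\}$.*

**Proof:** Assumptions R hold by construction. The operator $Av=f_V(0)E[v(X)|Z]$ is injective, and integration by parts shows that $\varphi_0$ is a multiple of $A^*1$. Proposition 1 then gives Assumption 2.

Suppose $r(\varphi_0+u)=0$ on $\mathcal Z_0$. Then $F_V(u(x))\equiv\tau-k$, where $k=\int q(x)\Gamma(u(x))dx$ is so small that $\tau-k\in(0,1)$. Thus $u$ is constant, so $k=0$ and $u=0$. This is Assumption 1. The rate conditions follow from $b(\lambda)\ge c\lambda$, whose proof in Lemma A.1 does not use them. ∎

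### 5.5 Asymptotic normality

The relative size of the linearization error is $\rho_T$, where

$$\rho_T^2=\frac1{\lambda_T}\left[\frac{\log T}{Th_T^{d_Z+2}}+M_T+\omega(\lambda_T)^2\min\{\lambda_T^2\theta(\lambda_T)^2,\,M_T\}\right]. \tag{8}$$

**Proposition 5:** *Let Assumptions 1, 2 and R and Conditions (3)–(4) hold, and fix $x\in[0,1]$.*

*(a) We have $\rho_T\to0$ and*

$$\hat\varphi(x)-\varphi_0(x)-\mathcal B_T(x)=\ell_T(x)+o_p\big(\sigma_T(x)/\sqrt T\big)+O_p\big(\rho_T\sqrt{M_T}\big).$$

*(b) If $\rho_T^2M_T=o(\sigma_T^2(x)/T)$, and in particular if $M_T=O(\sigma_T^2(x)/T)$, then*

$$\sqrt{T/\sigma_T^2(x)}\,\big(\hat\varphi(x)-\varphi_0(x)-\mathcal B_T(x)\big)\xrightarrow{d}N(0,1).$$

*(c) The hypotheses of Proposition 5 of CGS imply those of part (b).*

**Proof:** See Appendix 5.

The condition in (b) plays the role of Condition (29) of CGS. It is a high-level comparison of local and global precision, and I do not verify it in the example.

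# Appendices

Appendices 1 and 2 concern the assumptions. Appendices 3 to 5 prove the main results. Throughout, $T$ is large, and $c,C$ are positive constants that do not depend on $T$, $x$ or the sample.

Besides the Lindeberg theorem and the $L^2$-compactness of closed balls of $H$, three textbook facts are used. In the last two, $D$ is a bounded open convex set and $|\cdot|_k$ is the norm of $W^{k,2}(D)$.

**F.1** (Bernstein's inequality). If $\zeta_1,\dots,\zeta_T$ are independent and centred, with $|\zeta_t|\le L$ and $E\zeta_t^2\le v$, then $P[|T^{-1}\sum_t\zeta_t|>y]\le2\exp\{-Ty^2/(2v+2Ly/3)\}$.

**F.2** (Adams and Fournier (2003), Theorem 5.2). For $\psi\in W^{m,2}(D)$, we have $|\psi|_1\le C|\psi|_0^{1-1/m}|\psi|_m^{1/m}$.

**F.3** (Evans and Gariepy (1992), Sections 5.3–5.4). The extension by zero of $F\in W^{1,1}(D)$ has total variation at most $C\|F\|_{W^{1,1}(D)}$. Hence $\int|F(z+u)-F(z)|dz\le C|u|\,\|F\|_{W^{1,1}(D)}$.

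## Appendix 1: List of regularity conditions

**R.1:** The $S_t$ are i.i.d., $W\in[0,1]^2$, and the density $f$ of $(W,Z)$ is in $C^m(\mathbb R^{2+d_Z})$, with $m\ge2$.

**R.2:** The set $\mathcal Z_0$ is compact and convex with nonempty interior, and $f_Z>0$ on it. Moreover $\mathcal Z_T\subset\mathcal Z_0$ and $P[Z\in\mathcal Z_0\setminus\mathcal Z_T]=O(T^{-3})$.

**R.3:** For the norm $\|\cdot\|$ on $H$, the set $\Theta$ is bounded, $\varphi_0$ is an interior point of it, and the sets $\{\varphi\in\Theta:\|\varphi\|_H\le L\}$ are compact.

**R.4:** The kernel $K$ is Lipschitz with compact support, $\int K=1$, and $\int u^\alpha K(u)du=0$ for $1\le|\alpha|<m$.

These conditions follow from those of CGS. Assumption 1 is theirs, and Assumption 2 follows from A.8 by Proposition 1. Condition R.1 is contained in A.1–A.2, and R.4 in A.10. Condition R.3 combines their standing boundedness assumption, A.9, and the compactness they use in their Appendix 3.1, which holds whenever $\Theta$ is closed.

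For R.2, take $\mathcal Z_0$ to be the support $\mathcal Z$, which is convex by A.1. Given A.7, it remains to show that $\mathcal Z$ is bounded and that $f_Z$ is bounded below on it. By A.2, $f_Z$ is an integrable function with bounded derivatives of order $m$, so it is Lipschitz. Let $\mathcal C=\mathcal Z$ if $\mathcal Z$ is bounded. Otherwise let $\mathcal C\subset\mathcal Z$ be the sum of a ball and a ray. In both cases, a ball of small radius $\varrho$ centred in $\mathcal C$ meets $\mathcal C$ in volume at least $c\varrho^{d_Z}$.

If $\inf_{\mathcal C}f_Z=0$, then $f_Z$ takes the value $1/\log T$ on $\mathcal C$, and so $P[f_Z(Z)<2/\log T]\ge c(\log T)^{-d_Z-1}$. But A.7 makes this probability $O(1/T)$. Hence $\inf_{\mathcal C}f_Z>0$. This excludes the unbounded case, where $\mathcal C$ has infinite volume, and gives R.2.

A density that is continuous on $\mathbb R^{d_Z}$ cannot be bounded below on its entire support. This is the conflict between A.2 and A.7, and it is why R.2 allows $\mathcal Z_0$ to be smaller than the support.

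## Appendix 2: Proof of Proposition 1

(a) If $Av=0$ for some $v\neq0$, then $\sqrt\lambda\,\omega(\lambda)\ge\|v\|/\|v\|_H$. Since $\theta(\lambda)\ge\theta(1)>0$ for $\lambda\le1$, Assumption 2 fails.

(b) In case (i), $\omega$ is bounded and all $\nu_j$ are positive. Then $\lambda\theta(\lambda)^2=\sum_j\lambda c_j^2/(\lambda+\nu_j)\to0$ by dominated convergence.

In case (ii), $\varphi_0=A^*\psi$ gives $\theta(\lambda)\le\|\psi\|_Z$, so it suffices to show $\sqrt\lambda\,\omega(\lambda)\to0$. Otherwise there are $\lambda_n\to0$ and $v_n$ with $\|v_n\|=1$ and $\|Av_n\|_Z^2+\lambda_n\|v_n\|_H^2\le C\lambda_n$. A subsequence converges in $L^2$ to some $v\in H$ with $\|v\|=1$ and $Av=0$. This contradicts injectivity. ∎

## Appendix 3: Proof of Proposition 2

From now on the hypotheses of Proposition 2 are in force. Write $\lambda,h,b,\omega$ for $\lambda_T,h_T,b(\lambda_T),\omega(\lambda_T)$, and put $\hat r_0=\hat r(\varphi_0)$. Fix a compact neighbourhood $\mathcal Z_1$ of $\mathcal Z_0$ on which $f_Z>0$. On $\mathbb R^2\times\mathcal Z_1$, the function $p_w(z)$ and its derivatives up to order $m$ are bounded.

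### A.3.1 Preliminary bounds

Define

$$\eta=\Big(\frac{\log T}{Th^{d_Z}}\Big)^{1/2}+h^m,\qquad a=\Big(\frac{\log T}{Th^{d_Z+2}}\Big)^{1/2}+h^m\ \ge\eta .$$

**Lemma A.1:** *(i) $\eta+(\log T/(Th^2))^{1/2}=o(\lambda)$, $a=o(\sqrt\lambda)$ and $\eta a=o(\lambda b)$. In particular $T\lambda^2\to\infty$.*

*(ii) $c\le\sigma_T(x)\le C/\sqrt\lambda$ and $\|v_x\|\le C\omega/\sqrt\lambda\le C/\lambda$.*

*(iii) $b\ge c\lambda$ and $c/T\le M_T=o(\lambda)$.*

**Proof:** (i) By (3), $y=1/(Th^{\max\{d_Z,2\}})$ is both $O(\lambda^{2+\varepsilon})$ and $O(T^{-1/2})$. Hence $y\log T=y^{2/(2+\varepsilon)}\cdot y^{\varepsilon/(2+\varepsilon)}\log T=o(\lambda^2)$. Also by (3), $h^m=o(\lambda)$ and

$$\Big(\frac{\log T}{Th^{d_Z+2}}\Big)^2=\frac{(\log T)^2}{Th^{2(d_Z+1)}}\cdot\frac1{Th^2}=o(\lambda^2).$$

Finally $\eta a\le\log T/(Th^{d_Z+1})+3h^m=o(\lambda b)$ by (4).

(ii) The map $x\mapsto e_x$ is continuous, since $\|e_x-e_{x'}\|_H\le|x-x'|^{1/2}$. By (5),

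$$\|v_x\|_\lambda^2=v_x(x)\le C\|v_x\|_H\le C\|v_x\|_\lambda/\sqrt\lambda.$$

Thus $\|v_x\|_\lambda\le C/\sqrt\lambda$, which gives the upper bounds. By (7), $\sigma_T(x)\ge\|Ae_x\|_Z/(1+\max_j\nu_j)$. The right side is continuous in $x$, and it is positive because $A$ is injective.

(iii) In the same way, $Cb\ge\|A\mathcal B_T\|_Z\ge\lambda\|A\varphi_0\|_Z/(1+\max_j\nu_j)$. Also $b\le\omega\|\mathcal B_T\|_\lambda=\omega\lambda\theta(\lambda)=\chi(\lambda)\sqrt\lambda$. Now apply (i) and (ii) to $M_T=T^{-1}\int_0^1\sigma_T^2(x)dx+b^2$. ∎

Let $\hat n(z)=\int\xi(w)\hat f(w,z)dw$, so that $\hat r_0=\hat n/\hat f_Z$.

**Lemma A.2:** *There is an event $\Omega_T$ of probability $1-O(T^{-2})$ on which $I_t=1\{Z_t\in\mathcal Z_0\}$ for all $t$ and, for all $z\in\mathcal Z_0$ and $w,w'\in\mathbb R^2$:*

*(i) $|\hat f_Z(z)-f_Z(z)|+|\hat r_0(z)|\le C\eta$ and $|\hat p_w(z)-p_w(z)|\le Ca$;*

*(ii) $|\langle p_w,p_{w'}\rangle_T-\langle p_w,p_{w'}\rangle_Z|\le\lambda$;*

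*(iii) $|\langle p_w,\hat p_{w'}-p_{w'}\rangle_T|\le\lambda$.*

**Proof:** Let $\zeta_t(u)$ be independent random functions on a fixed bounded subset of a Euclidean space, with Lipschitz constants at most $T^C$. Suppose $|\zeta_t|\le C\gamma$ and $E|\zeta_t(u)|\le C$, where $1\le\gamma\le T/\log T$. Applying F.1 on a grid of polynomial size gives, with probability $1-O(T^{-2})$,

$$\sup_u\Big|\frac1T\sum_t\big(\zeta_t(u)-E\zeta_t(u)\big)\Big|\le C\Big(\frac{\gamma\log T}T\Big)^{1/2}. \tag{9}$$

In the applications below, the Lipschitz condition follows from R.1, R.4 and $h\ge1/T$. Only $w,w'\in[-1,2]^2$ matter, since $p_w$ and $\hat p_w$ vanish for other $w$.

Taylor's formula gives $E\hat f=f+O(h^m)$ uniformly on $\mathbb R^2\times\mathcal Z_0$. Hence $E\hat f_Z=f_Z+O(h^m)$. Since $\int\xi(w)f(w,z)dw=0$, we also have $E\hat n=O(h^m)$. Apply (9) to $\hat f_Z$ and $\hat n$ with $\gamma=h^{-d_Z}$, and to $\hat f$ with $\gamma=h^{-d_Z-2}$. This gives $\hat f_Z\ge c$ on $\mathcal Z_0$, and (i) follows. With R.2 it also gives the claim on $I_t$. Part (ii) is (9) with $\gamma=1$.

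For (iii), let $\mathbf Z=(Z_1,\dots,Z_T)$ and $\tilde f=E[\hat f|\mathbf Z]$. Let $k$ be the radius of a ball about the origin containing the support of $K$. The summands of $\tilde f(w,z)$ are bounded by $Ch^{-d_Z}1\{|z-Z_t|\le kh\}$. Apply (9) with $\gamma=h^{-d_Z}$ to them and to $h^{-d_Z}(2-|z-Z_t|/(kh))_+$. Outside a $\mathbf Z$-measurable event of probability $O(T^{-2})$, we obtain

$$\hat f_Z\ge c\ \text{ and }\ |\tilde f/\hat f_Z-p|\le C\eta\ \text{ on }\mathcal Z_0,\qquad \sup_{z\in\mathcal Z_1}\#\{t:|Z_t-z|\le kh\}\le CTh^{d_Z}.$$

For such $\mathbf Z$, the scalar product in (iii) equals $T^{-1}\sum_t(\zeta_t-E[\zeta_t|\mathbf Z])+O(\eta)$, where

$$\zeta_t=\big\langle p_w,\ K_h(w'-W_t,\cdot-Z_t)/\hat f_Z\big\rangle_T .$$

The counting bound gives $|\zeta_t|\le Ch^{-2}1\{|w'-W_t|\le kh,\ Z_t\in\mathcal Z_1\}$. The $\zeta_t$ are independent given $\mathbf Z$, so (9) applies conditionally with $\gamma=h^{-2}$. The resulting bound is $o(\lambda)$ by Lemma A.1(i). ∎

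We have

$$r(\hat\varphi)=\int_0^1\!\!\int_{\varphi_0(x)}^{\hat\varphi(x)}p_{x,y}\,dy\,dx,\qquad \hat r-\hat r_0=\int_0^1\!\!\int_{\varphi_0(x)}^{\hat\varphi(x)}\hat p_{x,y}\,dy\,dx. \tag{10}$$

Since $p$ is Lipschitz in $y$, Lemma A.2(i)–(ii) shows that on $\Omega_T$

$$\hat r=\hat r_0+A\delta+R,\qquad \sup_{\mathcal Z_0}|R|\le C(a+\|\delta\|)\|\delta\|, \tag{11}$$

$$|\langle Au,Av\rangle_T-\langle Au,Av\rangle_Z|\le\lambda\|u\|\|v\|\quad\text{for all }u,v\in H. \tag{12}$$

### A.3.2 Consistency and rate

Work on $\Omega_T$, where $\|\hat r_0\|_T\le\lambda$. The criterion at $\hat\varphi$ is at most its value at $\varphi_0$, so

$$\|\hat r\|_T^2+\lambda\|\delta\|_H^2\le\lambda^2-2\lambda\langle\varphi_0,\delta\rangle_H. \tag{13}$$

In particular $\|\delta\|_H\le C$ and $\|\hat r\|_T\le C\sqrt\lambda$. By (10) and Lemma A.2(i)–(ii),

$$\|r(\hat\varphi)\|_Z\le\|r(\hat\varphi)\|_T+\sqrt\lambda\|\delta\|\le\|\hat r\|_T+\lambda+(Ca+\sqrt\lambda)\|\delta\|\le C\sqrt\lambda .$$

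By R.3, $\hat\varphi$ lies in a fixed compact subset of $\Theta$. On that set $\|r(\cdot)\|_Z$ is continuous and vanishes only at $\varphi_0$. Hence $\|\delta\|\to0$ uniformly on $\Omega_T$.

Now put $\mu=\max\{\lambda,\|\delta\|^2\}$, which tends to zero uniformly on $\Omega_T$. Multiplying (13) by $\mu/\lambda\ge1$ and using (2) gives

$$\|\hat r\|_T^2+\mu\|\delta\|_H^2\le\mu^2+2\mu\,\theta(\mu)\|\delta\|_\mu. \tag{14}$$

Each of $\sqrt\lambda$, $a$ and $\|\delta\|$ is at most $\sqrt\mu$. So (11) and (12) give $\|A\delta\|_Z\le\|\hat r\|_T+C\mu$. Together with (14), this yields

$$\|\delta\|_\mu^2\le C\mu^2+4\mu\,\theta(\mu)\|\delta\|_\mu .$$

Since $\theta(\mu)\ge\theta(1)>0$, it follows that $\|\delta\|_\mu\le C\mu\,\theta(\mu)$. Therefore

$$\|\delta\|\le\omega(\mu)\|\delta\|_\mu\le C\chi(\mu)\sqrt\mu .$$

By Assumption 2 the right side is less than $\sqrt\mu$ for large $T$, so $\mu=\lambda$. The last display is then the first claim of Proposition 2, and (14) gives the second. ∎

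## Appendix 4: Proof of Proposition 3

Let $\tilde\ell_T(x)=-\langle\hat n/f_Z,Av_x\rangle_T$. Section A.4.1 reduces the estimation error to $\tilde\ell_T$, and Section A.4.2 reduces $\tilde\ell_T$ to $\ell_T$.

### A.4.1 Linearization

**Lemma A.3:** *On $\Omega_T$,*

$$\sup_x|\delta(x)-\mathcal B_T(x)-\tilde\ell_T(x)|\le C\hat\rho\,(\|\delta\|+b),\qquad \hat\rho:=\frac{a+\|\delta\|+(\lambda+\|\hat r\|_T)\,\omega}{\sqrt\lambda},$$

*and $\hat\rho\le C(a/\sqrt\lambda+\chi(\lambda))\to0$.*

**Proof:** Write $v=v_x$ and $\hat Av=Av+Dv+Nv$, where

$$Dv=\int_0^1(p_{u,\hat\varphi(u)}-p_{u,\varphi_0(u)})v(u)du,\qquad Nv=\int_0^1(\hat p_{u,\hat\varphi(u)}-p_{u,\hat\varphi(u)})v(u)du.$$

On $\mathcal Z_0$ we have $|Av|\le C\|v\|$, $|Dv|\le C\|\delta\|\|v\|$ and $|Nv|\le Ca\|v\|$. By (12) and Lemma A.1,

$$\|Av+Nv\|_T\le\sigma_T(x)+C\sqrt\lambda\|v\|\le C/\sqrt\lambda.$$

Substituting (11) in (6) shows that $\mathcal B_T(x)+\tilde\ell_T(x)-\delta(x)$ is the sum of the six terms below.

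| Term | Bound, up to a constant | Reason |
|---|---|---|
| $\langle A\delta,Av\rangle_T-\langle A\delta,Av\rangle_Z$ | $\lambda\Vert\delta\Vert\,\Vert v\Vert$ | (12) |
| $\langle A\delta,Nv\rangle_T$ | $\lambda\Vert\delta\Vert\,\Vert v\Vert$ | Lemma A.2(iii) |
| $\langle\hat r,Dv\rangle_T$ | $\Vert\hat r\Vert_T\Vert\delta\Vert\,\Vert v\Vert$ | bound on $Dv$ |
| $\langle R,Av+Nv\rangle_T$ | $(a+\Vert\delta\Vert)\Vert\delta\Vert/\sqrt\lambda$ | (11) |
| $\langle\hat r_0,Nv\rangle_T$ | $\eta a\Vert v\Vert$ | Lemma A.2(i) |
| $\langle\hat r_0-\hat n/f_Z,Av\rangle_T$ | $\eta^2\Vert v\Vert$ | Lemma A.2(i) and $\hat n=\hat r_0\hat f_Z$ |

The first claim follows from $\eta^2\le\eta a\le\lambda b$ and $\|v\|\le C\omega/\sqrt\lambda$. The bound on $\hat\rho$ follows from Proposition 2 and $\theta(\lambda)\ge\theta(1)$. ∎

### A.4.2 The linear term

**Lemma A.4:** *Uniformly in $x$, $E(\tilde\ell_T(x)-\ell_T(x))^2=o(\sigma_T^2(x)/T+\lambda b^2)$.*

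**Proof:** Write $\sigma=\sigma_T(x)$, $\psi=1_{\mathcal Z_0}Av_x$ and $G(w,z)=\xi(w)\psi(z)$. Let $\|\cdot\|_P$ denote the root mean square of a random variable. Then $-\tau(1-\tau)\tilde\ell_T(x)=T^{-2}\sum_{l,t}\Psi(S_l,S_t)$, where

$$\Psi(S_l,S_t)=\frac{\psi(Z_t)}{f_Z(Z_t)}\int\xi(w)K_h(w-W_l,Z_t-Z_l)\,dw .$$

Since $|\Psi(S_l,S_t)|\le Ch^{-d_Z}|\psi(Z_t)|$, we have $\|\Psi(S_l,S_t)\|_P\le Ch^{-d_Z}\sigma$, including when $l=t$. Integrating out the second or the first argument gives

$$\Psi_1(s)=\int K(u)G(s+hu)du,\qquad \Psi_2(z)=\psi(z)E[\hat n(z)]/f_Z(z).$$

The decomposition of Hoeffding (1948) is

$$\frac1{T^2}\sum_{l,t}\Psi(S_l,S_t)=\frac1T\sum_l(\Psi_1(S_l)-E\Psi_1)+\frac1T\sum_t\Psi_2(Z_t)+\frac1{T^2}\sum_{l,t}\Psi^\circ_{lt},$$

where $\Psi^\circ_{lt}=\Psi(S_l,S_t)-\Psi_1(S_l)-\Psi_2(Z_t)+E\Psi_1$.

The second term has norm at most $Ch^m\sigma$. In the third there are $T$ diagonal summands, and off-diagonal summands with different index sets $\{l,t\}$ are orthogonal. Its norm is therefore at most $C\sigma/(Th^{d_Z})$. By (4) and $\sigma\le C/\sqrt\lambda$, both norms are $o(\sqrt\lambda\,b)$.

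The first term differs from $T^{-1}\sum_lG(S_l)=-\tau(1-\tau)\ell_T(x)$ by a centred i.i.d. average with variance at most $\|\Psi_1-G\|_P^2/T$. It remains to show that $\|\Psi_1-G\|_P=o(\sigma)$. Since $\int K=1$ and $f$ is bounded on $\mathbb R^2\times\mathcal Z_1$, Minkowski's inequality gives

$$\|\Psi_1-G\|_P\le C\sigma\sup_{|u|\le Ch}\|\xi(\cdot+u)-\xi\|_{L^2([0,1]^2)}+C\sup_{|u|\le Ch}\|\psi(\cdot+u)-\psi\|_{L^2(\mathbb R^{d_Z})}.$$

The first supremum tends to zero by continuity of translation in $L^2$.

For the second, use the Sobolev norms on the interior of $\mathcal Z_0$. We have $|\psi|_0\le C\sigma$. Differentiating (1) in $z$ and using Lemma A.1(ii) gives $|\psi|_m\le C\|v_x\|\le C\sigma/\lambda$. Real numbers satisfy $(y-y')^2\le2\big|y|y|-y'|y'|\big|$. So F.3 applied to $F=\psi|\psi|$, followed by F.2, gives for $|u|\le Ch$

$$\|\psi(\cdot+u)-\psi\|_{L^2(\mathbb R^{d_Z})}^2\le Ch|\psi|_0|\psi|_1\le C(h^m/\lambda)^{1/m}\sigma^2=o(\sigma^2).\qquad∎$$

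### A.4.3 The MISE

Put $\Delta=\delta-\mathcal B_T-\ell_T$. By (7), $E\|\mathcal B_T+\ell_T\|^2=M_T$ exactly. It therefore suffices to show $E\|\Delta\|^2=o(M_T)$.

On $\Omega_T$, Lemma A.3 gives

$$\|\Delta\|\le\|\tilde\ell_T-\ell_T\|+o(1)\,(\|\Delta\|+\|\ell_T\|+b),$$

with a deterministic $o(1)$. Absorb the term in $\|\Delta\|$ on the left, and integrate Lemma A.4 over $x$. This yields $E[1_{\Omega_T}\|\Delta\|^2]=o(M_T)$.

Outside $\Omega_T$ we have $\|\Delta\|\le C/\lambda$, because $\Theta$ is bounded and $|\ell_T(x)|\le C\|v_x\|$. This event contributes $O(T^{-2}\lambda^{-2})=o(1/T)=o(M_T)$, by Lemma A.1. ∎

## Appendix 5: Proof of Proposition 5

(a) By Lemma A.1 and Assumption 2, $\rho_T^2\le(a^2+M_T)/\lambda+\chi(\lambda)^2\to0$. Proposition 3 gives $\|\delta\|=O_p(\sqrt{M_T})$, and Lemma A.1 gives $h^m\le\lambda\le C\sqrt{M_T}$. The quantity $\lambda+\|\hat r\|_T$ is $O_p(\lambda\theta(\lambda))$ by Proposition 2, and it is $O_p(\sqrt{M_T})$ by (11). Thus $\hat\rho=O_p(\rho_T)$. Also $\rho_T\ge b/\sqrt\lambda\ge c\sqrt\lambda$, so $\sqrt\lambda\,b\le C\rho_T\sqrt{M_T}$. The expansion now follows from Lemmas A.3 and A.4.

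(b) The variable $\sqrt T\ell_T(x)/\sigma_T(x)$ has variance one and is a sum of $T$ i.i.d. centred terms. Each term is bounded by

$$\frac{C\|v_x\|}{\sigma_T(x)\sqrt T}\le \frac{C}{\lambda\sqrt T}\to0.$$

The Lindeberg theorem applies, and the remainders in (a) are negligible by hypothesis.

(c) Assumptions 1, 2 and R follow from those of CGS by Appendix 1. Their Proposition 5 also assumes (3) and, with the same $\varepsilon$,

$$\frac{(\log T)^2}{Th^{d_Z+1}}+h^m=O(\lambda^{1+\varepsilon/2}b),\qquad M_T=O(\lambda^{1+\varepsilon}),\qquad \lambda^\varepsilon M_T=o(\sigma_T^2(x)/T). \tag{15}$$

The first condition in (15) implies (4). In view of the third, it suffices to prove $\rho_T^2=O(\lambda^\varepsilon)$.

The second condition and $b\ge c\lambda$ give $\varepsilon\le1$. The third, with $\sigma_T^2(x)\le C/\lambda$ and (3), gives $b^2\le C\lambda^{-1-\varepsilon}/T\le C\lambda h^2$. Therefore

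$$\frac{\log T}{Th^{d_Z+2}}\le C\lambda^{1+\varepsilon/2}\,\frac bh\le C\lambda^{(3+\varepsilon)/2}\le C\lambda^{1+\varepsilon}.$$

The first two terms in the bracket in (8) are thus $O(\lambda^{1+\varepsilon})$. So is the third, because A.8 makes $\omega$ bounded. ∎

Only this last step uses more of A.8 than Assumption 2. It also holds if A.8 is replaced by $\chi(\lambda)^2=O(\lambda^\varepsilon)$, since the third term in the bracket is at most $\lambda\chi(\lambda)^2$.
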